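\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\n}{\mathcal N}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{The Number of Stable Bethe Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor in the exponent, how many stable solutions the Bethe equation of a binary pairwise model can have when its node potentials are randomly perturbed. Stable solutions include the attractors of gradient algorithms for the Bethe approximation and of damped Belief Propagation (BP). They are usually read as clusters of configurations, which suggests that a model of $n$ variables has at most $2^n$ of them.

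We show that the answer is instead $\exp(\Theta(n\ln\ln n))$. We construct models with $(\ln n)^{\Omega(n)}$ attracting fixed-points of damped BP, all of which round to the same configuration. Conversely, take any graph and any positive potentials with polynomially many bits, and add independent standard Gaussians to the external fields. Then the expected number of stable solutions is at most $(C\ln n)^{2n}$. The upper bound rests on a hidden convexity of the Bethe free energy at stable points, which we obtain from a branching process on the universal cover of the graph.
\end{abstract}

\section{Introduction}

A graphical model describes a joint distribution as a product of local potential functions. Its marginals and partition function are hard to compute in general, and two standard heuristics for them are Belief Propagation (BP) and the Bethe approximation. The two lead to the same equation: BP fixed-points correspond to stationary points of the Bethe free energy \cite{YFW}. We call these points Bethe equilibria.

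For binary pairwise models, Welling and Teh \cite{WT} eliminated the edge marginals and obtained a function $F^*$ of the $n$ node marginals alone. Shin \cite{Shin} proved that projected gradient ascent on $F^*$ finds an approximate equilibrium in polynomial time, provided that the potentials are bounded and the degrees are $O(\log n)$. He remarks that a different initial value may lead to a different output. The equilibria that can attract such an ascent are the local maxima of $F^*$, and every linearly stable BP fixed-point is one of them \cite{Heskes,WF}. Now $F^*$ is a function on the unit cube, it is concave in each coordinate, and at the corners it equals the log-weight of the corresponding configuration. In these respects it resembles the multilinear extension of the log-weight, whose strict local maxima are corners. This suggests the following question.
\begin{itemize}
\item[$\mathcal Q$.] How many local maxima can $F^*$ have? In particular, can a model of $n$ binary variables have more stable Bethe equilibria than configurations?
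\end{itemize}
The cavity method suggests a negative answer to the second part, since it counts clusters of configurations by counting BP fixed-points \cite{MM}. A rigorous relation between the two on random graphs is given in \cite{CP}.

Earlier counts are algebraic or concern particular random ensembles. Knoll, Mehta, Chen and Pernkopf \cite{KMCP} enumerated the fixed-points of small models and tested their stability. Watanabe \cite{W1,W2} determined the generic number of complex fixed-points on every graph, and proved that it bounds the number of equilibria for all real parameters. On the complete graph this bound is $2^{\Theta(n^2)}$. Disjoint copies of a small model give exponential lower bounds, and we know of no earlier example with more than $2^n$ local maxima. For the related TAP equations with Gaussian couplings, expected numbers of solutions have been studied through the Kac--Rice formula \cite{BM,FMM}.

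\subsection{Our Contribution}

We answer $\mathcal Q$ in the sense of smoothed analysis \cite{ST}. An adversary chooses a graph on $n$ nodes and potentials whose logarithms are bounded by a fixed polynomial in $n$. Each external field then receives an independent standard Gaussian perturbation. The graph and the couplings are not perturbed.
\begin{itemize}
\item[$\mathcal A$.] The largest possible expected number of local maxima of $F^*$ is
\[ (\ln n)^{\Theta(n)}. \]
The same holds for the number of attracting fixed-points of damped BP.
\end{itemize}
The upper bound is Theorem \ref{thm:upper}. The lower bounds are Theorems \ref{thm:lower} and \ref{thm:bp}. They hold without perturbation as well, and they use only potentials with values in $[1/n,n]$.

The factor $\ln n$ counts scales. Consider four strongly coupled nodes whose common marginal is small. We can make this marginal rest at any of $k$ orders of magnitude, if we have $k$ reference nodes whose marginals are held firmly at those orders. We hold a marginal of size $a$ in place with a clique of $a^{-O(1)}$ nodes, which many groups of four can share. This allows $k=\Theta(\ln n)$.

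The upper bound shows that smaller scales are of no use. At a stable point, the attractive edges between nodes with marginals below a suitable $n^{-O(1)}$ define an almost subcritical branching process. Comparing two such processes shows that the gradient of this part of the free energy is almost monotone on the set of stable points, although that set need not be convex. We handle the other edges one box of scales at a time. After an interaction of low rank is frozen, the Bethe equation in each box is close to the equation of an injective map.

The area formula is used here as in \cite{BM,FMM}. Splitting an interaction into a part of low rank and a part of small norm is a familiar device in regularity lemmas and mean-field bounds \cite{FK,BMu}. Counting finite clusters on a tree goes back at least to \cite{FE}. Koehler \cite{Koehler} exploited a different kind of concavity on a restricted region, for ferromagnets with fields of one sign.

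\subsection{Organization}

Section \ref{sec:models} fixes the notation and collects facts about a single edge. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:lower} constructs models with many local maxima, and then modifies them so that the local maxima attract damped BP. Section \ref{sec:conc} states what remains open.

\section{Graphical Models}\label{sec:models}

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes. Write $\n(v)$ for the set of neighbors of $v$ and $d_v$ for its degree. Positive potentials define the distribution
\[
\Pr(x)\;\propto\;\prod_v\psi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v)\;\propto\;\exp\Big(\sum_v\Psi_vx_v+\sum_{uv\in E}W_{uv}x_ux_v\Big),\qquad x\in\{0,1\}^n .
\]
We call $\Psi_v$ the \emph{fields} and $W_{uv}$ the \emph{couplings}. An edge is \emph{attractive} if $W_{uv}>0$ and \emph{repulsive} if $W_{uv}<0$. Edges with $W_{uv}=0$ are deleted. Let $|\psi|$ be the largest of the values of the potentials and their reciprocals, and put
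\[ \overline W:=\max\{2,\max_e|W_e|\}\le 2+4\ln|\psi| . \]
Conversely, given fields and couplings, we may divide $\Psi_v$ evenly among the $d_v+1$ potentials at $v$. This gives potentials with
\begin{equation}\label{eq:psi}
\ln|\psi|\le\max_e|W_e|+2\max_v\frac{|\Psi_v|}{d_v+1}.
\end{equation}
The \emph{$\sigma$-perturbation} of a model adds independent $N(0,\sigma^2)$ variables to its fields. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

\subsection{Belief Propagation}

In logarithmic form, BP updates all messages in parallel by
\[
\ell_{u\to v}\;\leftarrow\;f_{uv}\Big(\Psi_u+\sum_{w\in\n(u)\setminus v}\ell_{w\to u}\Big),\qquad f_{uv}(t):=\ln\frac{1+e^{t+W_{uv}}}{1+e^t}.
\]
Damped BP moves each message only a fixed fraction of the way to its new value.

\begin{definition}
A BP fixed-point is an \emph{attractor} if every eigenvalue of the Jacobian of the BP update there has real part less than $1$.
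\end{definition}

Equivalently, the fixed-point is linearly stable under damped BP whenever the fraction is small enough (see, e.g., \cite{KMCP}).

\subsection{Bethe Approximation}

For $y\in(0,1)^V$ put $z_v:=\ln\frac{y_v}{1-y_v}$ and $p_v:=y_v(1-y_v)$. For an edge $uv$ with coupling $W$, put $\theta:=e^W$. Let $\tau_{ij}$ be the unique positive distribution of $(x_u,x_v)=(i,j)$ with means $y_u,y_v$ and $\tau_{00}\tau_{11}=\theta\,\tau_{01}\tau_{10}$. The reduced Bethe function of \cite{WT,Shin} is
\[
F^*(y):=\sum_v\big(\Psi_vy_v-y_v\ln y_v-(1-y_v)\ln(1-y_v)\big)+\sum_{uv\in E}\big(W_{uv}\tau_{11}-I(\tau)\big),
\]
where $I$ is the mutual information. Its gradient is $\nabla F^*=\Psi-h$, where
\[
h_v(y):=z_v-\sum_{u\in\n(v)}\ell_{u\to v}(y_u,y_v),\qquad \ell_{u\to v}(y_u,y_v):=z_v-\ln\frac{\tau_{01}}{\tau_{00}} .
\]
We call $h$ the \emph{field map}. The equilibria are the solutions of $h(y)=\Psi$. The formula for $\ell_{u\to v}$ maps them bijectively to the BP fixed-points \cite{YFW,Shin}.

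\begin{definition}
A point $y$ is \emph{stable} if the Jacobian $Dh(y)=-\nabla^2F^*(y)$ is positive semidefinite.
\end{definition}

Every local maximum of $F^*$ is a stable equilibrium. Note that the set of stable points does not depend on the fields.

For an edge $uv$, define
\[
c:=\tau_{11}-y_uy_v,\qquad r:=\frac{c}{\sqrt{p_up_v}},\qquad w:=\frac{r^2}{1-r^2},\qquad \kappa:=\frac{c}{p_up_v(1-r^2)} .
\]
Thus $r$ is the correlation coefficient of $\tau$, and $\kappa^2p_up_v=w(1+w)$.

\begin{lemma}\label{lem:edge}
Put $s:=1-y_u-y_v+\theta(y_u-y_v)$.
\begin{itemize}
\item[(a)] The message $\ell=\ell_{u\to v}$ lies between $0$ and $W$, and
\[
e^{\ell}=\frac{\tau(x_u=0\mid x_v=0)}{\tau(x_u=0\mid x_v=1)}=1+(\theta-1)\,\tau(x_u=1\mid x_v=0),\qquad
\ell=\frac{W+z_v}2+\operatorname{arsinh}\frac{s}{2\sqrt{\theta p_v}} .
\]
\item[(b)] We have $\partial\ell/\partial y_v=-w/p_v$ and $\partial\ell/\partial y_u=\kappa$. The function $\kappa^{-2}$ is a quadratic polynomial in $(y_u,y_v)$, the function $1/|\kappa|$ is $1$-Lipschitz in each variable, and $|\kappa|\le e^{|W|}$.
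\item[(c)] Always $|c|\le\min(p_u,p_v)$. If $W<0$, then $-y_uy_v\le c<0$. If $W>0$, then
\[
c=(1-1/\theta)\,\tau_{00}\tau_{11}>0,\qquad r^2\le\min\Big(\frac{y_u}{y_v},\frac{y_v}{y_u}\Big),\qquad 0\le\frac{\partial\ln\tau_{11}}{\partial\ln y_u}\le1 .
\]
\end{itemize}
\end{lemma}

For complex edge weights $\zeta$ with $|\zeta_e|<1$, define a symmetric matrix $H(\zeta)$ on the nodes and the non-backtracking matrix $B(\zeta)$ on the directed edges by
\[
H_{vv}=1+\sum_{u\in\n(v)}\frac{\zeta_{uv}^2}{1-\zeta_{uv}^2},\qquad H_{uv}=-\frac{\zeta_{uv}}{1-\zeta_{uv}^2},\qquad (B\mu)_{u\to v}=\zeta_{uv}\sum_{w\in\n(u)\setminus v}\mu_{w\to u},
\]
with $H_{uv}=0$ on non-edges. The next lemma is due to Watanabe and Fukumizu \cite{WF}, and its last part goes back to Heskes \cite{Heskes}.

\begin{lemma}\label{lem:hess}
We have $\diag(\sqrt p)\,Dh\,\diag(\sqrt p)=H(r)$, and at an equilibrium the Jacobian of BP is similar to $B(r)$. The matrix $I-B(\zeta)$ is singular if and only if $H(\zeta)$ is. Every attractor is a local maximum of $F^*$.
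\end{lemma}

Both lemmas are proved in Appendix \ref{sec:app}.

\section{Upper Bound on the Number of Stable Equilibria}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $0<\sigma\le1$. In the $\sigma$-perturbation of any model on $n$ nodes, the expected number of stable equilibria is at most
\[ \Big(\frac{C\ln^2(n\overline W)}{\sigma}\Big)^n . \]
The expected number of all equilibria is at most $\big(C(\overline W+\ln n)^2/\sigma\big)^n$.
\end{theorem}

So stability replaces $\overline W$ by $\ln\overline W$. When $\ln|\psi|$ is polynomial in $n$ and $\sigma=1$, the first bound is $(\ln n)^{O(n)}$. By Lemma \ref{lem:hess} it also applies to attractors.

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\Psi$ be the unperturbed field vector and $g$ the density of the perturbed one. By the area formula, the expected number of equilibria in a Borel set $U$ is
\begin{equation}\label{eq:area}
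\int_U|\det Dh(y)|\,g(h(y))\,dy .
\end{equation}

Fix an absolute constant $\eta\le1/10$, with $1/\eta$ an integer, that has the following property: a quadratic polynomial bounded by $3\eta$ on $[-\frac12,\frac12]^2$ is bounded by $\frac12$ on the closed unit bidisc in $\mathbb C^2$. Such an $\eta$ exists because all norms on the space of quadratic polynomials are equivalent.

Given an integer $\Lambda\ge\ln n$, cut $(0,1)$ at the points whose log-odds $z$ lie in $\frac{\eta}{10}\mathbb Z\cap[-\Lambda,\Lambda]$. This gives two \emph{outer} intervals and $O(\Lambda)$ \emph{inner} ones. Every interval has length $l\ge e^{-O(\Lambda)}$. At each of its points,
\begin{equation}\label{eq:length}
\frac{\eta}{11}\le\frac lp\le\frac\eta9\quad\text{if it is inner},\qquad\qquad p\le l\le e^{-\Lambda}\quad\text{if it is outer}.
\end{equation}
A \emph{cell} is a product of $n$ such open intervals. There are at most $(C\Lambda)^n$ cells. In a given cell we call a node inner or outer according to its interval, whose length is $l_v$.

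Say that a map $\Gamma$ is \emph{monotone on $U$} if $\langle\Gamma(y)-\Gamma(y'),y-y'\rangle\ge0$ and $D\Gamma(y)\succeq0$ for all $y,y'\in U$. The proof rests on two lemmas.

\begin{lemma}\label{lem:count}
Let $U$ be a Borel subset of a cell, let $E_0\subseteq E$, and let $0\le\varepsilon\le1/(n\overline W)$. Let $\Gamma$ be the field map of the subgraph $(V,E_0)$. Suppose that
\begin{itemize}
\item[(i)] every edge outside $E_0$ with an outer endpoint has $|\kappa|\le\eta e^\Lambda/n$ at the center of the cell;
\item[(ii)] $\Gamma+\varepsilon z$ is monotone on $U$.
\end{itemize}
Then $\int_U|\det D(h+\varepsilon z)|\;g(h)\,dy\le(C\Lambda/\sigma)^n$.
\end{lemma}

\begin{lemma}\label{lem:rare}
Let $0<\delta\le1$ and $0<y_0\le(\delta/(20n^2))^2$. Let $R\subseteq V$, let $E_0$ be the set of attractive edges inside $R$, and let $\Gamma$ be the field map of $(V,E_0)$. Let $U$ be a set of stable points of the whole model, all of which satisfy $y_v\le\frac12$ on $V$ and $y_v\le y_0$ on $R$. Then $\Gamma+17\delta n\,z$ is monotone on $U$.
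\end{lemma}

For the second bound of the theorem, take $\Lambda=\lceil\overline W+\ln(n/\eta)\rceil$, $E_0=\emptyset$ and $\varepsilon=0$. Then (i) holds by Lemma \ref{lem:edge}(b), and (ii) holds because $\Gamma=z$. Sum Lemma \ref{lem:count} over the cells.

For the first bound, take
\[
\delta=\frac1{17n^2\overline W},\qquad\varepsilon=17\delta n,\qquad\Lambda_0=\Big\lceil2\ln\frac{20n^2}\delta\Big\rceil,\qquad y_0=e^{-\Lambda_0},\qquad\Lambda=\Lambda_0+\Big\lceil\ln\frac{8n}\eta\Big\rceil .
\]
Then $\Lambda=O(\ln(n\overline W))$. Fix a cell. Exchanging the labels $0$ and $1$ at a node preserves $\overline W$, stability and the law of the perturbation. So we may assume that all $y_v<\frac12$ in the cell. Let $R$ be the set of nodes with $z_v<-\Lambda_0$ in the cell, let $E_0$ be the set of attractive edges inside $R$, and let $U$ be the set of stable points of the cell. Lemma \ref{lem:rare} gives (ii).

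To check (i), let $uv\notin E_0$ with $u$ outer, so that $u\in R$. We use Lemma \ref{lem:edge}(c). If $v\notin R$, then $p_v\ge e^{-\Lambda_0}/4$. Hence $r^2\le p_u/p_v\le\frac12$ and $|\kappa|\le2/p_v\le8e^{\Lambda_0}$. If $v\in R$, then the edge is repulsive, so $|c|\le y_uy_v$ and $|\kappa|\le8$. In both cases (i) holds.

Finally, $0\le\det Dh\le\det D(h+\varepsilon z)$ at stable points. Lemma \ref{lem:count} therefore bounds \eqref{eq:area} by $(C\Lambda/\sigma)^n$, and summing over the cells proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:count}}

We will divide $U$ into $C^n$ classes. On each class we find an injective map that is close to $h$ and has a comparable Jacobian determinant. Write $y_v=y_v^\circ+l_vt_v$, where $y^\circ$ is the center of the cell and $|t_v|<\frac12$. Call an edge $uv\notin E_0$ \emph{weak} if $|\kappa(y^\circ)|\max(l_u,l_v)\le\eta$, and \emph{strong} otherwise. We assign to each such edge a number $\gamma_{uv}$ below, and put $\varrho_{uv}:=|\gamma_{uv}|\sqrt{l_ul_v}$.

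\paragraph{Weak edges.}
Put $\gamma_{uv}:=\kappa(y^\circ)$, so that $\varrho_{uv}\le\eta$. By Lemma \ref{lem:edge}(b), $(\gamma_{uv}/\kappa)^2-1$ is a quadratic polynomial in $(t_u,t_v)$ that is bounded by $3\eta$ on the cell. By the choice of $\eta$, the function $\kappa$ extends holomorphically to the closed unit bidisc, with $|\kappa|\le2|\gamma_{uv}|$ there. Parseval's identity gives
\begin{equation}\label{eq:taylor}
\kappa=\sum_{i,j\ge0}\kappa^{uv}_{ij}\,t_u^it_v^j,\qquad\sum_{i,j}(\kappa^{uv}_{ij})^2\le4\gamma_{uv}^2 .
\end{equation}
By \eqref{eq:length}, $w(1+w)=\kappa^2p_up_v\le484$, so $1+w\le23$. Hence, if $u$ is inner,
\begin{equation}\label{eq:weak}
-\frac{\partial\ell_{u\to v}}{\partial t_v}=\frac{\kappa^2p_ul_v}{1+w}\ge\frac{\gamma_{uv}^2}2\cdot\frac{9l_u}\eta\cdot\frac{l_v}{23}\ge\varrho_{uv}^2 .
\end{equation}
If $u$ is outer, the left side is still nonnegative.

Every edge $uv\notin E_0$ with $u$ outer is weak and has $\varrho_{uv}^2\le1/n$. Indeed, at the center (i) gives $|\kappa|l_u\le\eta/n$. Therefore $r^2\le|c|/p_v\le|\kappa|p_u\le\eta$, and $|\kappa|p_v\le1/(1-r^2)\le2$. So $|\kappa|l_v\le\eta$, by \eqref{eq:length} if $v$ is inner and by (i) if $v$ is outer.

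\paragraph{Strong edges.}
Both endpoints of a strong edge are thus inner. Throughout the cell, Lemma \ref{lem:edge}(b) and \eqref{eq:length} give $1/|\kappa|\le2\max(l_u,l_v)/\eta\le\frac29\max(p_u,p_v)$. Also $|\kappa|\max(p_u,p_v)\le1/(1-r^2)$ by Lemma \ref{lem:edge}(c). Hence $1-r^2\le\frac29$ and $w\ge\frac72$. Put
\[
\gamma_{uv}:=\frac{\operatorname{sign}W_{uv}}{\sqrt{p_u^\circ p_v^\circ}},\qquad\bar\ell_{u\to v}:=\ell_{u\to v}-\gamma_{uv}y_u ,
\]
so that $\varrho_{uv}\le\eta/9$. Multiply the Jacobian of $(-\bar\ell_{v\to u},-\bar\ell_{u\to v})$ with respect to $(y_u,y_v)$ on both sides by $\diag(\sqrt p)$. The resulting symmetric matrix has diagonal entries $w$. Its off-diagonal entry has modulus $\sqrt{w(1+w)}-|\gamma_{uv}|\sqrt{p_up_v}\le w+0.5-0.9$. Therefore
\begin{equation}\label{eq:strong}
D(-\bar\ell_{v\to u},-\bar\ell_{u\to v})\succeq0.4\diag(1/p_u,1/p_v)\succeq\varrho_{uv}^2\diag(1/l_u,1/l_v)
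\end{equation}
on the whole cell. For a strong edge set $\kappa^{uv}_{00}:=\gamma_{uv}$, and $\kappa^{uv}_{ij}:=0$ otherwise.

We have now decomposed the field map as $h=\Gamma+P+S$, where
\[
P_v:=-\sum_{uv\text{ strong}}\bar\ell_{u\to v},\qquad S_v:=-\sum_{uv\text{ weak}}\ell_{u\to v}-\sum_{uv\text{ strong}}\gamma_{uv}y_u .
\]

\paragraph{Freezing a part of low rank.}
Put $D_v:=\sum_{u:\,uv\in E\setminus E_0}\varrho_{uv}^2$ and $\Omega_v:=\Lambda+D_v=e^{O(\Lambda)}$. Let $\phi(t):=(1,t,t^2,\dots)\in\ell^2$. For $|t|\le\frac12$ we have $\|\phi(t)\|^2\le\frac43$ and $\|\phi'(t)\|\le2$. In the Hilbert space $\bigoplus_v\ell^2$, define a vector $\Phi(t)$ and a block operator $M$ by
\[
\Phi(t)_u:=\sqrt{\Omega_ul_u}\int_0^{t_u}\phi,\qquad(M_{vu})_{ji}:=\sqrt{\frac{l_ul_v}{\Omega_u\Omega_v}}\;\kappa^{uv}_{ij}\quad(uv\in E\setminus E_0),
\]
with all other blocks zero. Integrating \eqref{eq:taylor} in $t_u$ gives
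\begin{equation}\label{eq:S}
S_v(t)=S_v^\circ(t_v)-\sqrt{\Omega_v/l_v}\;\big\langle\phi(t_v),(M\Phi(t))_v\big\rangle,
\end{equation}
where $S_v^\circ(t_v)$ is the value of $S_v$ when all other coordinates of $t$ are $0$. The Hilbert--Schmidt norm of $M$ satisfies
\[
\|M\|_{\rm HS}^2\le\sum_v\sum_u\frac{4\varrho_{uv}^2}{\Omega_u\Omega_v}\le4\sum_v\frac{D_v}{(\Lambda+D_v)^2}\le\frac n\Lambda .
\]
Split the singular values of $M$ at $\frac14$. This writes $M=M_0+M_1$ with $\|M_0\|\le\frac14$ and $\operatorname{rank}M_1\le16n/\Lambda$.

The vector $M_1\Phi(t)$ has norm $e^{O(\Lambda)}$ and lies in the range of $M_1$. Its possible values can therefore be covered by $(e^{O(\Lambda)})^{16n/\Lambda}=C^n$ balls of radius $\frac12\min_v\sqrt{l_v/\Omega_v}$. Fix one ball, with center $\xi$, and let $U'$ be the set of points of $U$ at which $M_1\Phi(t)$ lies in this ball. It suffices to prove the lemma for $U'$.

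Let $\widetilde S$ be given by \eqref{eq:S} with $M\Phi(t)$ replaced by $M_0\Phi(t)+\xi$, and define
\[
T_v:=\Gamma_v+\varepsilon(z_v-\Psi_v)+P_v+\widetilde S_v+(\Lambda+2)\,t_v .
\]

\paragraph{$T$ is injective on $U'$.}
For $t'\in U'$ and $|s|<\frac12$, let
\[
\widehat S_v(s):=S_v^\circ(s)-\sqrt{\Omega_v/l_v}\;\big\langle\phi(s),(M_0\Phi(t')+\xi)_v\big\rangle .
\]
Compare this with $S_v$ as a function of $t_v=s$, with the other coordinates fixed at $t'$. The difference is $\sqrt{\Omega_v/l_v}\,\langle\phi(s),(M_1\Phi(t')-\xi)_v\rangle$, which is bounded by $1$ together with its derivative. The weak edges $uv$ with $u$ outer contribute at most $1$ to $D_v$. So \eqref{eq:weak} gives
\begin{equation}\label{eq:slope}
\widehat S_v'(s)\ge\sum_{uv\text{ weak}}\varrho_{uv}^2-2 .
\end{equation}
For a second point $t\in U'$ we have
\[
\widetilde S_v(t)-\widetilde S_v(t')=\widehat S_v(t_v)-\widehat S_v(t_v')-\sqrt{\Omega_v/l_v}\;\big\langle\phi(t_v),\big(M_0(\Phi(t)-\Phi(t'))\big)_v\big\rangle .
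\]
Put $a_v:=\sqrt{\Omega_vl_v}\,(t_v-t_v')$, so that $\|\Phi(t)-\Phi(t')\|^2\le\frac43\|a\|^2$. Multiply $T_v(t)-T_v(t')$ by $y_v-y_v'=l_v(t_v-t_v')$ and sum over $v$. The terms with $M_0$ contribute at least $-\frac43\cdot\frac14\|a\|^2$. By (ii), \eqref{eq:strong} and \eqref{eq:slope}, the other terms contribute at least $\sum_v(D_v+\Lambda)l_v(t_v-t_v')^2=\|a\|^2$. Thus
\begin{equation}\label{eq:mono}
\langle T(t)-T(t'),y-y'\rangle\ge\tfrac23\|a\|^2,
\end{equation}
and $T$ is injective on $U'$.

\paragraph{Comparison of Jacobians.}
For a map $f$, let $N(f)$ be its rescaled Jacobian,
\[
N(f)_{vu}:=\sqrt{l_v/\Omega_v}\;\frac{\partial f_v}{\partial t_u}\;\frac1{\sqrt{\Omega_ul_u}} .
\]
The estimates that gave \eqref{eq:mono}, applied to derivatives, give $\langle a,N(T)a\rangle\ge\frac23\|a\|^2$ for all $a$ at every point of $U'$. Hence $\|N(T)^{-1}\|\le\frac32$.

The difference $N(h+\varepsilon z)-N(T)$ is the sum of two matrices. One is diagonal, with entries of modulus at most $(\Lambda+3)/\Omega_v\le4$. The other has entries $-\langle\phi(t_v),(M_1)_{vu}\phi(t_u)\rangle$, so its Frobenius norm is at most $\frac43\|M\|_{\rm HS}$. It follows that $N(T)^{-1}N(h+\varepsilon z)$ has Frobenius norm $O(\sqrt n)$. The inequality of arithmetic and geometric means, applied to its squared singular values, gives
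\[ |\det D(h+\varepsilon z)|\le C^n\,|\det DT|\qquad\text{on }U' . \]

\paragraph{Integration.}
Since $|z_v-h_v|\le n\overline W$, we have $|T_v-\Psi_v|\le2|h_v-\Psi_v|+\Lambda+3$ on $U'$. Let $g_1$ be the density of $N(0,\sigma^2)$, and put $\tilde g(s):=g_1\big(\frac12(|s|-\Lambda-3)^+\big)$. Then $g(h)\le\prod_v\tilde g(T_v-\Psi_v)$ on $U'$, and $\int\tilde g\le C\Lambda/\sigma$. As $T$ is injective on $U'$,
\[
\int_{U'}|\det D(h+\varepsilon z)|\,g(h)\,dy\le C^n\int_{U'}|\det DT|\prod_v\tilde g(T_v-\Psi_v)\,dy\le(C\Lambda/\sigma)^n .
\]
This proves Lemma \ref{lem:count}. \qed

\subsection{Proof of Lemma \ref{lem:rare}}

We first show that stability of the whole model makes the edges of $E_0$ almost subcritical. We then derive monotonicity from subcriticality. Since $\Gamma_v=z_v$ for $v\notin R$, only the coordinates in $R$ matter in the conclusion.

\paragraph{A constrained minimum.}
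For real weights $\rho$ with $|\rho_e|<1$, write
\begin{gather*}
Q_\rho(a):=\langle a,H(\rho)a\rangle=\sum_va_v^2+\sum_{uv}q_{uv},\\
q_{uv}=\frac{\rho^2(a_u^2+a_v^2)-2\rho a_ua_v}{1-\rho^2}=\frac{\rho^2(a_u-a_v)^2}{1-\rho^2}-\frac{2\rho}{1+\rho}\,a_ua_v ,
\end{gather*}
where $\rho=\rho_{uv}$. Put $\alpha_{uv}:=(a_u-\rho a_v)/(1-\rho^2)$, so that $a_u=\alpha_{uv}+\rho\alpha_{vu}$. Differentiation gives
\begin{equation}\label{eq:dQ}
\frac12\frac{\partial Q_\rho}{\partial a_u}=a_u-\sum_{w\in\n(u)}\rho_{wu}\alpha_{wu}=\alpha_{uv}-\sum_{w\in\n(u)\setminus v}\rho_{wu}\alpha_{wu},\qquad\frac{\partial Q_\rho}{\partial\rho_{uv}}=-2\alpha_{uv}\alpha_{vu}.
\end{equation}
Now let $\rho\ge0$. Fix a node $v_0$ and a positive vector $b$ with $b_u\ge\rho_{uv}b_v$ for both orientations of every edge. Define
\[ m(\rho):=\min\{Q_\rho(a):\ 0\le a\le b,\ a_{v_0}=b_{v_0}\}. \]

At a minimizer, all $\alpha_{uv}$ are nonnegative. Otherwise choose a pair with $\alpha_{uv}<0$ and $a_u$ as small as possible. Then $a_u<\rho_{uv}a_v\le b_u$, so $a_u$ may be increased, and $\partial Q_\rho/\partial a_u\ge0$. By \eqref{eq:dQ}, some $\alpha_{wu}$ is negative. This means $a_w<\rho_{wu}a_u\le a_u$, which contradicts the choice of $u$.

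The function $m$ is continuous. Its upper right derivative in any direction is at most the derivative of $Q_\rho(a)$ at a current minimizer $a$. By \eqref{eq:dQ}, $m$ is therefore nonincreasing in each weight, as long as the condition on $b$ holds.

\paragraph{Restriction of stability to $E_0$.}
Fix $y\in U$. Let $\rho^0$ equal $r$ on $E_0$ and $0$ elsewhere. We claim that
\begin{equation}\label{eq:restrict}
Q_{\rho^0}(a)\ge-\frac\delta{10}\,\|a\|_\infty^2\qquad\text{for all $a$ supported on $R$.}
\end{equation}
Since $Q_{\rho^0}(|a|)\le Q_{\rho^0}(a)$, we may assume that $0\le a\le1$ and that $a_{v_0}=1$ for some $v_0\in R$. Let $\rho^1$ equal $r$ on all attractive edges and $0$ on the others. Put $b_v:=\min\{1,\sqrt{y_0/y_v}\}$. Then $b=1$ on $R$, and $b_u\ge\rho^1_{uv}b_v$ by Lemma \ref{lem:edge}(c). Hence $m(\rho^1)\le m(\rho^0)\le Q_{\rho^0}(a)$.

Let $a'$ attain $m(\rho^1)$, and put $a'':=(a'-2\sqrt{y_0})^+$. We compare $Q_r(a'')$ with $Q_{\rho^1}(a')$ term by term.
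\begin{itemize}
\item The node terms do not increase.
\item The term of an attractive edge increases by at most $4\sqrt{y_0}$, by the second formula for $q_{uv}$.
\item The vector $a''$ vanishes wherever $y_v\ge\frac14$. So a repulsive edge contributes only if one endpoint has marginal below $\frac14$. Then Lemma \ref{lem:edge}(c) gives $r^2\le\min\{\frac13,4y_uy_v\}$. Since $y_v(a_v'')^2\le y_0$ at every node, the contribution is at most $12y_0\le4\sqrt{y_0}$.
\end{itemize}
Stability now gives $0\le Q_r(a'')\le Q_{\rho^0}(a)+2n^2\sqrt{y_0}$, which proves \eqref{eq:restrict}. In particular, $D(\Gamma+17\delta n\,z)\succeq0$ at $y$ by Lemma \ref{lem:hess}.

\paragraph{Subcriticality.}
From here on we work in the graph $(R,E_0)$, and $d_v$ denotes the degree in this graph. We claim that
\begin{equation}\label{eq:sub}
B(\rho)\text{ has spectral radius less than }1\quad\text{whenever}\quad0\le\rho\le(1-\delta/2)\rho^0 .
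\end{equation}
Suppose not. Then $B(\rho)$ has a Perron eigenvalue $\lambda\ge1$, and $H(\rho/\lambda)$ is singular by Lemma \ref{lem:hess}. Taking absolute values of a null vector gives $a$ with $0\le a\le1$, some $a_{v_0}=1$, and $Q_{\rho/\lambda}(a)\le0$. Define $m$ with this $v_0$ and with $b=1$. Then $m(t\rho^0)\le0$ for $1-\delta/2\le t\le1$.

Fix such a $t$, write $\rho$ now for $t\rho^0$, and let $a$ be a minimizer. Orient each edge $u\to v$ so that $a_u\ge a_v$. Then $\alpha_{uv}\ge\alpha_{vu}\ge0$, and
\[
-q_{uv}=2\rho\,\alpha_{uv}\alpha_{vu}+\rho^2\alpha_{vu}^2+\rho^2\alpha_{uv}^2\le3\rho\,\alpha_{uv}\alpha_{vu}+\rho^2\alpha_{uv}^2 .
\]
If $a_v=1$, then $\alpha_{uv}=\alpha_{vu}$, and the last term is at most $\rho\,\alpha_{uv}\alpha_{vu}$. If $a_v<1$, then \eqref{eq:dQ} gives $\sum_u\rho_{uv}\alpha_{uv}\le a_v$. In that case the last terms of the edges entering $v$ add up to at most $a_v^2$. As $a_{v_0}=1$, we obtain
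\[ 0\ge Q_\rho(a)\ge1-4\sum_{uv}\rho_{uv}\alpha_{uv}\alpha_{vu}. \]
By \eqref{eq:dQ}, the upper right derivative of $m(t\rho^0)$ in $t$ is thus at most $-\frac12$. So $m(\rho^0)\le-\delta/4$, which contradicts \eqref{eq:restrict}. This proves \eqref{eq:sub}.

\paragraph{A branching process.}
For $e=uv\in E_0$, split $\tau_{11}=\beta_e+\gamma_e$, where
\[ \beta_e:=(1-\delta)(1-1/\theta)\,\tau_{11}. \]
The proportions of this split do not depend on $y$. By Lemma \ref{lem:edge}(c) and $\tau_{00}\ge1-2y_0$,
\begin{equation}\label{eq:split}
\frac{\beta_e}{\sqrt{y_uy_v}}=\frac{(1-\delta)\,c}{\tau_{00}\sqrt{y_uy_v}}\le(1-\delta/2)\,r,\qquad
\gamma_e\le\delta\tau_{11}+\frac{\tau_{01}\tau_{10}}{\tau_{00}}\le2\delta\min(y_u,y_v).
\end{equation}
Grow a random tree from a root labeled $v$. A node labeled $u$ has a child labeled $u'$ with probability $\beta_{uu'}/y_u$, independently for each neighbor $u'$ of $u$ other than the label of its parent. A given non-backtracking path from $v$ to $u$ is present with probability $\sqrt{y_u/y_v}$ times the product of the weights on the left of \eqref{eq:split}. By \eqref{eq:sub}, the tree has finite expected size.

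Call a finite unrooted labeled tree $K$ a \emph{cluster} if adjacent nodes have adjacent labels and the neighbors of each node have distinct labels. We consider clusters up to label-preserving isomorphism. A cluster has no nontrivial automorphism. Indeed, an automorphism cannot reverse an edge, so it fixes a node at the center of the tree, and then it fixes every node. Let $n_v(K)$ count the nodes labeled $v$, let $n_e(K)$ count the edges labeled $e$, and put
\[
\nu(K):=\prod_{v}y_v^{-(d_v-1)n_v}\prod_{e=uv}\beta_e^{\,n_e}\,(y_u-\beta_e)^{n_u-n_e}\,(y_v-\beta_e)^{n_v-n_e}.
\]
The $n_v(K)$ ways to root $K$ at a node labeled $v$ are distinct outcomes of the process started from $v$. Each has probability $\nu(K)/y_v$. Since the process is almost surely finite, and the root has a child along $e\ni v$ with probability $\beta_e/y_v$,
\begin{equation}\label{eq:moments}
\sum_Kn_v(K)\,\nu(K)=y_v,\qquad\sum_Kn_e(K)\,\nu(K)=\beta_e .
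\end{equation}

\paragraph{Monotonicity.}
Let $y,y'\in U$. For a positive quantity $f$ that depends on the point, write
\[ J(f):=(f(y)-f(y'))(\ln f(y)-\ln f(y'))\ge0 . \]
As a function of the two values, $J$ is convex and homogeneous of degree one. Hence $J(f_1+f_2)\le J(f_1)+J(f_2)$. Expand $\ln\nu(K)$ and use \eqref{eq:moments} at both points. All the series converge absolutely, and we get
\[
0\le\sum_KJ(\nu(K))=\sum_{e=uv}\big[J(\beta_e)+J(y_u-\beta_e)+J(y_v-\beta_e)\big]-\sum_v(d_v-1)J(y_v).
\]
Here $J(\beta_e)\le J(\tau_{11})$, while $y_u-\beta_e=\tau_{10}+\gamma_e$ and $y_v-\beta_e=\tau_{01}+\gamma_e$. Therefore
\begin{equation}\label{eq:jeff}
\sum_e\big[J(\tau_{11})+J(\tau_{10})+J(\tau_{01})\big]-\sum_v(d_v-1)J(y_v)\ge-2\sum_eJ(\gamma_e).
\end{equation}
On the other hand, $\Gamma_v=\sum_u\ln(\tau_{01}/\tau_{00})-(d_v-1)z_v$, and the tables at $y$ and $y'$ have the same odds ratio. This gives the identity
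\begin{equation}\label{eq:pair}
\sum_{v\in R}(\Gamma_v(y)-\Gamma_v(y'))(y_v-y_v')=\sum_e\sum_{i,j}J(\tau_{ij})-\sum_v(d_v-1)\big[J(y_v)+J(1-y_v)\big].
\end{equation}

It remains to bound two error terms. First, $J(1-y_v)\le2y_0J(y_v)\le\delta J(y_v)$. Second, name the endpoints of $e=uv$ so that $L:=|\ln(y_u/y_u')|\ge|\ln(y_v/y_v')|$. By Lemma \ref{lem:edge}(c), $|\ln(\gamma_e/\gamma_e')|\le2L$. By \eqref{eq:split},
\[ |\gamma_e-\gamma_e'|\le2\delta\max(y_u,y_u')\,(1-e^{-2L})\le4\delta\,|y_u-y_u'| . \]
So $J(\gamma_e)\le8\delta J(y_u)$. Together with \eqref{eq:jeff}, these bounds show that \eqref{eq:pair} is at least $-17\delta n\sum_vJ(y_v)$. Since $J(y_v)\le(z_v-z_v')(y_v-y_v')$, Lemma \ref{lem:rare} follows. \qed

\section{Models with Many Stable Equilibria}\label{sec:lower}

The following model has a large integer parameter $k$.

\vspace{0.1in}\noindent{\bf Construction A}\vspace{0.05in}\hrule
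\begin{itemize}
\item[1.] Put $A:=\lceil e^{300k}\rceil$ and $a_j:=e^{-100j}$ for $1\le j\le k$. Let $\varphi(s,t):=\ln\big(1-\frac s{1-t}\big)$.
\item[2.] Arrange $kA$ \emph{reference nodes} in $k$ rows and $A$ columns. Each row is a clique with couplings $-\ln A$. The nodes of row $j$ have field $\ln a_j-A\,\varphi(a_j,a_j)$.
\item[3.] Give each column $k$ \emph{counters}. A counter is a clique on four new nodes, with couplings $200k$ and fields $25-300k$.
\item[4.] Join every counter node to the $k$ reference nodes of its column. The edge to row $j$ has coupling $\ln\big(1+(e^{50}-1)/a_j\big)$.
\end{itemize}
\hrule\vspace{0.15in}

The model has $5kA$ nodes and $kA$ counters. By \eqref{eq:psi}, it can be realized with $\ln|\psi|=O(k)$. We will show that each counter can rest at any of the levels $a_1,\dots,a_k$, independently of the others.

\begin{theorem}\label{thm:lower}
There is $c_1>0$ such that, for all large $n$, some model on $n$ nodes with $|\psi|\le n$ has at least $(c_1\ln n)^{n/5}$ local maxima of $F^*$ in $(0,\frac12)^n$. This remains true after any change of at most $1$ in each field.
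\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}

For later use, we allow each field of Construction A to change by at most $5$, and each coupling inside a counter to change by at most $1$.

Assign a level in $\{1,\dots,k\}$ to each counter. Consider the box in which
\[
|y_u-a_j|\le\frac{a_j}{10k}\quad\text{for $u$ in row $j$},\qquad\frac{a_j}4\le y_v\le4a_j\quad\text{for $v$ in a counter of level $j$}.
\]
The $k^{kA}$ boxes are disjoint. Let $y$ maximize $F^*$ over one of them, and write $\partial_v$ for $\partial F^*/\partial y_v$ at $y$. Then $\partial_v\ge0$ unless $y_v$ is at its lower bound, and $\partial_v\le0$ unless $y_v$ is at its upper bound. We show that $y$ is interior, and hence a local maximum.

\paragraph{Reference nodes.}
Fix a row $j$ and write $a=a_j$. On an edge $wu$ of the row, $\tau_{11}=\theta\tau_{01}\tau_{10}/\tau_{00}\le2y_wy_u/A$. So $\ell_{w\to u}=\varphi(y_w,y_u)+O(1/A)$. Each of the $4k$ messages from counter nodes to $u$ is $O(k)$. Hence
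\[
\partial_u=\sum_{w\text{ in row }j}\big[\varphi(y_w,y_u)-\varphi(a,a)\big]+O(k^2).
\]
On the box, $\partial\varphi/\partial s\le-1$ and $\partial\varphi/\partial t\le-a/2$. If $y_u>y_{u'}$ within the row, then
\[ 0\le\partial_u-\partial_{u'}\le-\tfrac12Aa\,(y_u-y_{u'})+O(k^2). \]
Thus any two nodes of the row satisfy
\begin{equation}\label{eq:spread}
|y_u-y_{u'}|=O\Big(\frac{k^2}{Aa}\Big).
\end{equation}
This is less than $a/(20k)$, because $Aa^2\ge e^{100k}$. If $y_u$ were at its upper bound, every marginal in the row would exceed $a+a/(20k)$. Then $\partial_u\le-Aa/(20k)+O(k^2)<0$, which is impossible. The lower bound is excluded in the same way.

\paragraph{Counters.}
Let $v$ be a node in a counter of level $j$. Let $u_i$ be its reference node in row $i$, and let $\ell_i(v)$ be the message from $u_i$ to $v$. Lemma \ref{lem:edge}(a) gives
\[
e^{\ell_i(v)}=1+(e^{50}-1)\frac{\pi}{a_i}\quad\text{with }\ y_{u_i}-y_v\le\pi\le y_{u_i},\qquad
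e^{\ell_i(v)}\le\frac1{1-y_{u_i}/y_v}\quad\text{if }y_{u_i}<y_v .
\]
For $i<j$, it follows that $|\ell_i(v)-50|\le\frac1{5k}+2y_v/a_i$. For $i>j$, it follows that $0\le\ell_i(v)\le3a_i/y_v$. So $\sum_{i\ne j}\ell_i(v)$ is within $1$ of $50(j-1)$. Moreover, $z_v/2$ is within $1$ of $-50j$.

Suppose for a moment that the other three nodes of the counter also had marginal $y_v$. By the last formula of Lemma \ref{lem:edge}(a), each of their messages to $v$ would be within $1$ of $100k+z_v/2$. The derivative $\partial_v$ would then be within $10$ of
\[ (25-300k)+300k-50j+50(j-1)+\ell_j(v)=\ell_j(v)-25 . \]
These three messages increase with the marginals of their senders. Let $v^+$ and $v^-$ have the largest and the smallest marginal in the counter. We conclude that
\[ \partial_{v^+}\le\ell_j(v^+)-15,\qquad\partial_{v^-}\ge\ell_j(v^-)-35 . \]
If $y_{v^+}=4a_j$, then $\ell_j(v^+)<1$ and $\partial_{v^+}<0$. If $y_{v^-}=a_j/4$, then $\ell_j(v^-)>49$ and $\partial_{v^-}>0$. Both are impossible, so $y$ is interior.

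The derivatives therefore vanish. Since $\ell_j(v)$ decreases with $y_v$, we also obtain
\begin{equation}\label{eq:mid}
15\le\ell_j(v)\le35\qquad\text{for every node $v$ of the counter.}
\end{equation}

\paragraph{Counting.}
Given $n$, choose $k=\Theta(\ln n)$ so that $5kA\le\sqrt n$ and $|\psi|\le n$. Take $\lfloor n/(5kA)\rfloor$ disjoint copies of the model, and add isolated nodes with field $-2$ to reach $n$ nodes. The result has at least $k^{(n-\sqrt n)/5}$ local maxima in $(0,\frac12)^n$. \qed

\subsection{Modification for Damped BP}

A local maximum of $F^*$ need not be an attractor. In Construction A, feedback around a counter travels as fast as the correction from its reference node. We slow that feedback down.

\vspace{0.1in}\noindent{\bf Construction B}\vspace{0.05in}\hrule
\begin{itemize}
\item[1.] Start from Construction A, and let $L$ be a large absolute constant. By adjusting the node potentials, write the potential of each edge inside a counter as $\left(\begin{smallmatrix}1&e^{-100k}\\e^{-100k}&1\end{smallmatrix}\right)$.
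\item[2.] Replace each such edge by a path of $L$ edges with potentials $\left(\begin{smallmatrix}1&\vartheta\\\vartheta&1\end{smallmatrix}\right)$ and constant potentials on the new nodes, where $\big(\frac{1-\vartheta}{1+\vartheta}\big)^L=\frac{1-e^{-100k}}{1+e^{-100k}}$.
\end{itemize}
\hrule\vspace{0.15in}

\begin{theorem}\label{thm:bp}
There is $c_2>0$ such that, for all large $n$, some model on $n$ nodes with $|\psi|\le n$ has at least $(\ln n)^{c_2n}$ attractors, all in $(0,\frac12)^n$. This remains true after any change of at most $c_2$ in each field.
\end{theorem}

\begin{proof}
Construction B has $O(kA)$ nodes and $\ln|\psi|=O(k)$. Change each of its fields by at most $1/(4L)$. Summing out the interior nodes of the paths gives Construction A, within the tolerances allowed above. The BP fixed-points of the two models correspond to each other. At our $k^{kA}$ equilibria the new nodes also have marginals below $\frac12$. Indeed, both ends of a path are $0$ with probability close to $1$, and given this, so is the whole path. We show that each of these equilibria is an attractor of Construction B. The theorem then follows by taking disjoint copies as before.

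Suppose that the Jacobian of BP has an eigenvalue $\lambda$ with $\re\lambda\ge1$. Put $\omega:=1/\lambda$, so that $|\omega|^2+|1-\omega|^2\le1$. In the eigenvalue equation, eliminate the messages inside the paths. By the chain rule and Lemma \ref{lem:hess}, $H(\zeta)$ is singular on the graph of Construction A, where $\zeta_e=r_e\omega^L$ inside the counters and $\zeta_e=r_e\omega$ elsewhere. We show that this is impossible.

\emph{Edges from counters to reference nodes.} Let $v$ be in a counter of level $j$, and let $u$ be its reference node in row $j$. Then
\[
\ell_{u\to v}+\ell_{v\to u}=\ln\frac{\theta\,\tau_{00}\,y_uy_v}{\tau_{11}(1-y_u)(1-y_v)}\ge\ln(\theta\,\tau_{00}\,y_u)\ge49 .
\]
By \eqref{eq:mid}, both messages are at least $14$. Lemma \ref{lem:edge}(a) gives $c/p_v=\tau(x_u=0\mid x_v=0)\,(1-e^{-\ell_{u\to v}})$, and symmetrically for $c/p_u$. Hence
\begin{equation}\label{eq:r}
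0.99\le r_{uv}^2\le1-e^{-35}.
\end{equation}
The edge from $v$ to a row $i\ne j$ has $r^2\le5e^{-100|i-j|}$, by Lemma \ref{lem:edge}(c).

\emph{The block of the counter nodes.} The identity and the edges to reference nodes contribute $1/(1-r_{uv}^2\omega^2)$ to $H_{vv}$, up to an error of modulus at most $\frac1{100}$. The real part of this fraction is always at least $\frac12$. By \eqref{eq:r}, there is an absolute constant $\epsilon>0$ such that it is at least $2$ when $|1-\omega|\le\epsilon$.

An edge inside a counter adds a $2\times2$ matrix with eigenvectors $(1,\mp1)$ and eigenvalues $\zeta/(1-\zeta)$ and $-\zeta/(1+\zeta)$. Both have real part at least $-\min\{\frac12,|\omega|^L\}$. Each node lies on three such edges. Choose $L$ so that $(1-\epsilon^2)^{L/2}\le\frac1{100}$. Then $|\omega|^L\le\frac1{100}$ whenever $|1-\omega|>\epsilon$. In both cases the Hermitian part of the block is at least $\frac14I$. So the block is invertible, and its inverse has norm at most $4$.

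Each node lies on at most $4k$ edges between counters and reference nodes. By \eqref{eq:r} and the line after it, these edges have off-diagonal entries $O(|\omega|)$ and diagonal contributions $O(|\omega|^2)$. Let $H_j$ be the matrix $H(\zeta)$ of row $j$ alone. The Schur complement on the reference nodes is then $\bigoplus_jH_j$ plus a matrix of norm $O(k^2|\omega|^2)$.

\emph{The rows.} Write $a=a_j$ and $o_u:=y_u/(1-y_u)$. Inside the row,
\[ r_{uw}=-\sqrt{o_uo_w}+\frac{\tau_{11}}{\sqrt{p_up_w}},\qquad0\le\frac{\tau_{11}}{\sqrt{p_up_w}}\le\frac{3a}A . \]
So the matrix $X=(r_{uw})$ with zero diagonal satisfies $X\preceq5aI\preceq I$, and $r_{uw}^2\ge a^2/4$. Let $o$ be any one of the $o_u$. By \eqref{eq:spread}, $r_{uw}^2=o^2+O(k^2/A)$.

The matrix $H_j$ has diagonal entries $1+\sum_wr_{uw}^2/(\lambda^2-r_{uw}^2)$ and off-diagonal entries $-\lambda r_{uw}/(\lambda^2-r_{uw}^2)$. Replace every denominator by $\lambda^2-o^2$. This changes $H_j$ by $O(k^2|\omega|^2)$ in norm, and gives
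\[
\frac{\lambda^2I-\lambda X+Y}{\lambda^2-o^2},\qquad Y:=\diag\Big(\sum_wr_{uw}^2-o^2\Big)\succeq\frac{Aa^2}5\,I .
\]
For a complex unit vector $\alpha$, we have $\alpha^*(\lambda^2I-\lambda X+Y)\alpha=\lambda^2-b\lambda+d$ with real $b\le1$ and $d\ge Aa^2/5$. The roots of this quadratic are either both negative with product $d$, or complex conjugates of modulus $\sqrt d$ and real part at most $\frac12$. In either case both roots are at distance at least $\frac12$ from $\lambda$, and one is at distance at least $\sqrt d/2$. Hence the smallest singular value of $H_j$ is at least
\[ \Big(\frac{a\sqrt A}{20}-O(k^2)\Big)|\omega|^2 . \]
Since $a\sqrt A\ge e^{50k}$, the Schur complement is invertible for large $k$. So $H(\zeta)$ is invertible, a contradiction.
\end{proof}

The $1$-perturbation stays within the tolerances of Theorems \ref{thm:lower} and \ref{thm:bp} with probability $e^{-O(n)}$. The expected numbers of local maxima and of attractors are therefore $(\ln n)^{\Omega(n)}$. Together with Theorem \ref{thm:upper}, this proves $\mathcal A$.

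\section{Conclusion}\label{sec:conc}

Stable Bethe equilibria cannot in general be identified with disjoint sets of configurations, since there can be superexponentially many of them. Under a unit perturbation of the fields, and for potentials with polynomially many bits, the logarithm of their largest expected number is $\Theta(\ln\ln n)$ per node.

Several questions remain open. We have not proved the upper bound for unperturbed fields, and we do not know whether its doubly logarithmic dependence on $|\psi|$ is needed. For local maxima, the exponent of $\ln n$ is only located between $n/5$ and $2n$. Our attractors require strong damping, and we do not know whether undamped BP can have more than $2^n$ stable fixed-points. Finally, our constants are very large, so the smallest model with more local maxima than configurations is unknown.

\appendix

\section{Proofs of Lemmas \ref{lem:edge} and \ref{lem:hess}}\label{sec:app}

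\begin{proof}[Proof of Lemma \ref{lem:edge}]
Write $\tau_{ij}\propto\exp(\chi_ui+\chi_vj+Wij)$, so that $\ell=z_v-\chi_v$.

(a) The definition of $\ell$ is the stated ratio of conditional probabilities, which equals $(1+\theta e^{\chi_u})/(1+e^{\chi_u})$. With $\pi:=\tau(x_u=1\mid x_v=0)$, this is $1+(\theta-1)\pi$, which lies between $1$ and $\theta$. Also $\tau(x_u=1\mid x_v=1)=\theta\pi e^{-\ell}$, so $y_u=(1-y_v)\pi+y_v\theta\pi e^{-\ell}$. Eliminating $\pi$ gives
\[ (1-y_v)e^{2\ell}-s\,e^\ell-\theta y_v=0 . \]
The positive root of this equation gives the last formula.

(b) The Jacobian of $(\chi_u,\chi_v)\mapsto(y_u,y_v)$ is the covariance matrix of $\tau$. Inverting it gives $\partial\chi_v/\partial y_v=(1+w)/p_v$ and $\partial\chi_v/\partial y_u=-\kappa$, and the two derivatives of $\ell$ follow. Differentiating the last formula in (a) gives
\[ \kappa=\frac{\theta-1}{\sqrt{s^2+4\theta p_v}} . \]
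Since $\partial s/\partial y_u=\theta-1$, the function $1/|\kappa|$ is $1$-Lipschitz in $y_u$, and by symmetry in $y_v$. Finally,
\[ s^2+4\theta p_v=\theta^2(y_u-y_v)^2+2\theta(p_u+p_v)+(1-y_u-y_v)^2 . \]
The right side equals $1$ at $\theta=1$, so it is at least $\min(1,\theta)^2$. Hence $|\kappa|\le e^{|W|}$.

(c) The quantity $c/p_v=\tau(x_u=1\mid x_v=1)-\tau(x_u=1\mid x_v=0)$ has modulus at most $1$, and the same holds for $c/p_u$. Next, $c=\tau_{00}\tau_{11}-\tau_{01}\tau_{10}=(1-1/\theta)\tau_{00}\tau_{11}$ has the sign of $W$. The bounds $c\ge-y_uy_v$ and $r^2\le\min(y_u/y_v,y_v/y_u)$ follow from $0\le\tau_{11}\le\min(y_u,y_v)$. Now let $W>0$ and increase $y_u$. By (b), $\chi_u$ increases and $\chi_v$ decreases. So $\tau_{11}/y_v=\tau(x_u=1\mid x_v=1)$ increases and $\tau_{11}/y_u=\tau(x_v=1\mid x_u=1)$ decreases. This is the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hess}]
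The formula for $Dh$ follows from Lemma \ref{lem:edge}(b). At an equilibrium, the argument of $f_{uv}$ in the update of $\ell_{u\to v}$ is $\chi_u$, and $f_{uv}'(\chi_u)=c/p_v=r\sqrt{p_u/p_v}$. Rescaling each message into $v$ by $\sqrt{p_v}$ turns the Jacobian of BP into $B(r)$.

Put $\alpha_v:=\sum_u\mu_{u\to v}$. The equation $\mu=B(\zeta)\mu$ reads $\mu_{u\to v}=\zeta_{uv}(\alpha_u-\mu_{v\to u})$, which is equivalent to
\[ \mu_{u\to v}=\frac{\zeta_{uv}\alpha_u-\zeta_{uv}^2\alpha_v}{1-\zeta_{uv}^2}. \]
For $\mu$ of this form, the relations $\alpha_v=\sum_u\mu_{u\to v}$ say that $H(\zeta)\alpha=0$. So the kernels of $I-B(\zeta)$ and $H(\zeta)$ are isomorphic.

At an attractor, $H(tr)$ is therefore nonsingular for $0\le t\le1$. Since $H(0)=I$, the matrix $H(r)$ is positive definite, and the attractor is a local maximum of $F^*$.
\end{proof}

\end{document}
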